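# A SHORT CONVERGENCE PROOF FOR A FEASIBLE TRUST-REGION SEQUENTIAL QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the three convergence theorems of Wright and Tenny for their feasibility-perturbed trust-region SQP algorithm. The main theorem states that, for bounded Hessian approximations, every limit point is a Karush-Kuhn-Tucker point or violates the Mangasarian-Fromovitz constraint qualification. For linearly growing approximations, at least one limit point has this property. Both results follow from a single lemma about one iteration. The hypotheses are the original ones: uniformly controlled scaling, a bounded level set, a local error bound for the constraints, and a feasibility search that does not give up on short steps. Superlinear convergence is proved by comparing function values. This result assumes that the iterates converge to a nondegenerate point satisfying second-order sufficient conditions, that the Hessians are asymptotically exact, and that the perturbation is a second-order correction.

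## 1. Introduction

We are concerned with the nonlinear program

$$\min f(z) \ \text{ subject to } \ c(z)=0,\quad d(z)\le 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $d:\mathbb R^n\to\mathbb R^r$ have continuous second derivatives. Let $\mathcal F$ be its feasible set. For $z\in\mathcal F$, the linearized constraints define a convex set containing the origin:

$$S(z)=\{s \mid c(z)+\nabla c(z)^Ts=0,\ \ d(z)+\nabla d(z)^Ts\le 0\}.$$

Algorithm FP-SQP of Wright and Tenny [13] keeps its iterates $z^k$ in $\mathcal F$. Given a symmetric matrix $H_k$, a scaling matrix $D_k$, and a radius $\Delta_k$, it computes a solution $s^k$ of

$$\min_s\ m_k(s)=\nabla f(z^k)^Ts+\tfrac12 s^TH_ks \ \text{ subject to } \ s\in S(z^k),\quad \|D_ks\|_p\le\Delta_k. \tag{1.2}$$

It then searches for a perturbed step $\tilde s^k$ with

$$z^k+\tilde s^k\in\mathcal F,\qquad \|\tilde s^k-s^k\|\le\phi(\|s^k\|)\,\|s^k\|. \tag{1.3}$$

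Here $\phi:[0,\infty)\to[0,1/2]$ is a fixed continuous nondecreasing function with $\phi(0)=0$.

The main global result [13, Theorem 3.8] concerns all limit points when the $H_k$ are bounded. It is accompanied by a result on one limit point when $\|H_k\|$ grows at most linearly [13, Theorem 3.6], and by a superlinear convergence result [13, Theorem 4.4]. We prove all three under their original hypotheses, which are recalled in Sections 2 and 4. Beyond elementary analysis, the global proofs need only Farkas' lemma, and the local proof needs only the implicit function theorem.

The only earlier proofs of these theorems known to us are those in [13]. Later work, such as that of Kiessling et al. [6], quotes the global result. Our argument is simpler in four respects.

1. In [13], stationarity is measured by the value of an auxiliary optimization problem, which an appendix bounds from below by studying its multipliers. We use one descent direction and no stationarity measure.
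2. The linear-growth result in [13] rests on a lemma of Powell about series, quoted without proof. We fix a number of iterations and count the successful ones.
3. The main theorem in [13] needs a lemma on subsequences of radii, a second analysis of the reduction ratio, and two further cases. We deduce it from the linear-growth result using one monotone quantity.
4. The local analysis in [13] estimates the subproblem multipliers and then invokes the convergence theory of standard SQP. We need neither step, and the proof applies to every $p\in[1,\infty]$.

Several ingredients have precedents. Fletcher, Leyffer, and Toint [5] use a projected strict descent direction near a nonstationary point in their analysis of filter SQP. The comparison between the numbers of successful and unsuccessful iterations is standard in complexity theory [2, Lemma 2.3.1]; see [4, 7] for complexity bounds with growing Hessians. Convergence under linear growth in the unconstrained case is due to Powell [10]. His lemma, which is still the tool used in the recent treatment of Rieussec and Bastin [11], also covers more general growth conditions that we do not consider.

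The passage from one limit point to all of them classically uses the fact that $f$ decreases in proportion to the distance traveled. See [3, Theorem 6.4.6], Case II of the proof in [13], and Manns [8] for a theory with semicontinuous stationarity measures. We express this fact as a capture argument of the kind used by Absil, Mahony, and Andrews [1]. In the local analysis, Lemma 4.2 is a version of [13, (4.13)] with fixed multipliers. Comparing the model at the computed step with the model at the solution is familiar from regularized Newton methods [9].

Section 2 recalls the algorithm and its assumptions. Section 3 proves the two global theorems, Section 4 proves the local one, and Section 5 contains closing remarks.

### 1.1. Optimality Conditions and Notation

An unsubscripted norm is Euclidean. For $z\in\mathcal F$, let $\mathcal A(z)=\{i\mid d_i(z)=0\}$. A point $z\in\mathcal F$ is a *Karush-Kuhn-Tucker (KKT) point* if there are $\mu$ and $\lambda\ge0$ with

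$$\nabla f(z)+\nabla c(z)\mu+\nabla d(z)\lambda=0,\qquad \lambda^Td(z)=0.$$

By Farkas' lemma, $z\in\mathcal F$ fails to be a KKT point exactly when some $u$ satisfies

$$\nabla f(z)^Tu<0,\qquad \nabla c(z)^Tu=0,\qquad \nabla d_i(z)^Tu\le0\quad (i\in\mathcal A(z)). \tag{1.4}$$

The *Mangasarian-Fromovitz constraint qualification* (MFCQ) holds at $z$ if $\nabla c(z)$ has full column rank and some $u'$ satisfies

$$\nabla c(z)^Tu'=0,\qquad \nabla d_i(z)^Tu'<0\quad (i\in\mathcal A(z)). \tag{1.5}$$

We write $a_k=o(b_k)$ if $|a_k|\le\epsilon_kb_k$ for large $k$, where $\epsilon_k\to0$. This allows $b_k=0$.

## 2. The Algorithm

The following is Algorithm 2.1 of [13] in our notation.

**Algorithm 2.1 (FP-SQP).** Choose $z^0\in\mathcal F$, $\bar\Delta\ge1$, $\Delta_0\in(0,\bar\Delta]$, $\eta\in(0,1/4)$, $p\in[1,\infty]$, and $D_0$. For $k=0,1,2,\dots$:

1. Solve (1.2) for $s^k$. Stop if $m_k(s^k)=0$.
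2. Search for $\tilde s^k$ satisfying (1.3). If one is found, set
$$\rho_k=\frac{f(z^k)-f(z^k+\tilde s^k)}{-m_k(s^k)}.$$
3. If the search fails or $\rho_k<1/4$, set $\Delta_{k+1}=\frac12\|D_ks^k\|_p$ and call the iteration *contracting*. If $\rho_k>3/4$ and $\|D_ks^k\|_p=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. In all other cases set $\Delta_{k+1}=\Delta_k$.
4. If $\tilde s^k$ was found and $\rho_k\ge\eta$, set $z^{k+1}=z^k+\tilde s^k$, choose $D_{k+1}$, and call the iteration *successful*. Otherwise keep the iterate and the scaling matrix.

The values $f(z^k)$ are nonincreasing, so the iterates and their limit points lie in the closed set $L_0=\{z\in\mathcal F\mid f(z)\le f(z^0)\}$. The next three assumptions are contained in those with the same numbers in [13].

**Assumption 1.** There is $\delta\ge1$ such that $\delta^{-1}\|s\|\le\|D_ks\|_p\le\delta\|s\|$ for all $k$ and all $s\in S(z^k)$.

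**Assumption 2.** The set $L_0$ is bounded.

**Assumption 3.** For each $\bar z\in L_0$ there is $\zeta>0$ such that, for all $z$ near $\bar z$,
$$\operatorname{dist}(z,\mathcal F)\le\zeta\big(\|c(z)\|+\|\max(d(z),0)\|\big).$$

We record some immediate properties of any iteration that does not stop. We have $m_k(s^k)<0$, so $s^k\ne0$. Every unsuccessful iteration is contracting, and

$$\Delta_{k+1}\le\tfrac12\Delta_k\ \text{ if iteration $k$ is contracting},\qquad \Delta_k\le\Delta_{k+1}\le2\Delta_k\ \text{ otherwise}. \tag{2.1}$$

Under Assumption 1 the radii remain in $(0,\bar\Delta]$, and (1.3) gives

$$\tfrac12\|s^k\|\le\|\tilde s^k\|\le2\|s^k\|\le2\delta\Delta_k. \tag{2.2}$$

### 2.1. The Steps Are Well Defined

Under Assumption 1, the feasible set of (1.2) is nonempty and compact, so $s^k$ exists.

Step 2 needs a convention, since a search that always failed would never leave $z^0$. Wright and Tenny show that short steps admit a perturbation when $\phi(t)=\min(1/2,\sqrt t)$, and their proofs take for granted that it is then found. We make this part of the algorithm explicit, in a form that does not presuppose existence. Call $u$ a *candidate* at iteration $k$ if $z^k+u\in\mathcal F$.

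> **(S)** For each $M>0$ there is $t_M>0$ such that the search finds a perturbation whenever $\|s^k\|\le t_M$ and some candidate lies within distance $M\|s^k\|^2$ of $s^k$.

Convention (S) is in force throughout. It holds for the above $\phi$ if the search finds a perturbation whenever one exists. It also holds, for any $\phi$, if the search succeeds on all sufficiently short steps. Finitely many exceptions do not matter, because $t_M$ can be decreased to exclude them.

**Lemma 2.1.** *Let Assumption 3 hold and let $\bar z\in L_0$. There is $R>0$ such that $\tilde s^k$ is found whenever $\|z^k-\bar z\|\le R$ and $\|s^k\|\le R$.*

*Proof.* Since $s^k\in S(z^k)$, Taylor's theorem shows that the constraint violation at $z^k+s^k$ is $O(\|s^k\|^2)$, uniformly for $R\le1$. For small $R$, Assumption 3 therefore gives a candidate within distance $M\|s^k\|^2$ of $s^k$, with $M$ independent of $k$ and $R$. Take $R\le t_M$. $\square$

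## 3. Global Convergence

We first study a single iteration near a point at which MFCQ holds and the KKT conditions fail. Both theorems then follow without further reference to derivatives.

### 3.1. A Technical Result

**Lemma 3.1.** *Let Assumptions 1 and 3 hold, and suppose that the algorithm does not stop. Let $\bar z\in L_0$ satisfy MFCQ without being a KKT point. Then there are an open ball $U$ centered at $\bar z$ and a constant $\kappa\in(0,1]$ such that, whenever*

$$z^k\in U\quad\text{and}\quad 0<t\le\min\Big(\Delta_k,\ \frac{\kappa}{1+\|H_k\|}\Big), \tag{3.1}$$

*we have*

$$-m_k(s^k)\ge\kappa t\qquad\text{and}\qquad\Delta_{k+1}\ge t. \tag{3.2}$$

*Proof.* Take $u$ and $u'$ from (1.4) and (1.5) at $\bar z$. Add a small positive multiple of $u'$ to $u$, and scale the sum down so that it also respects the inactive constraints. This gives a vector $v$ and a number $\epsilon\in(0,1]$ with

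$$\|v\|\le\delta^{-1},\quad \nabla c(\bar z)^Tv=0,\quad d(\bar z)+\nabla d(\bar z)^Tv<0,\quad \nabla f(\bar z)^Tv<-2\epsilon.$$

Let $v(z)$ be the orthogonal projection of $v$ onto the null space of $\nabla c(z)^T$. Since $\nabla c(\bar z)$ has full column rank, $v(z)\to v$ as $z\to\bar z$. Hence there is a ball $U$ about $\bar z$, of radius at most the number $R$ in Lemma 2.1, such that

$$v(z)\in S(z),\quad \|v(z)\|\le\delta^{-1},\quad \nabla f(z)^Tv(z)\le-2\epsilon\qquad\text{for all } z\in U\cap\mathcal F.$$

Let $\kappa\le\min(\epsilon,R/(2\delta))$, and suppose that (3.1) holds. Since $t\le1$, we have $tv(z^k)\in S(z^k)$. Also $\|D_k\,tv(z^k)\|_p\le t\le\Delta_k$. Thus $tv(z^k)$ is feasible for (1.2), and

$$-m_k(s^k)\ge-m_k(tv(z^k))\ge2\epsilon t-\tfrac12\|H_k\|t^2\ge\epsilon t. \tag{3.3}$$

This proves the first inequality in (3.2).

Suppose that $\Delta_{k+1}<t$. Since $t\le\Delta_k$, the iteration is contracting, and so

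$$\|s^k\|\le\delta\|D_ks^k\|_p=2\delta\Delta_{k+1}<2\delta t\le2\delta\kappa\le R.$$

By Lemma 2.1, $\tilde s^k$ is found. Let $C$ bound $\|\nabla f\|$ and $2\|\nabla^2f\|$ on the closed ball of radius $3R$ about $\bar z$. Taylor's theorem, (1.3), and (2.2) give

$$\begin{aligned}
|f(z^k+\tilde s^k)-f(z^k)-m_k(s^k)|
&\le\big[C\phi(\|s^k\|)+C\|s^k\|+\tfrac12\|H_k\|\,\|s^k\|\big]\,\|s^k\|\\
&\le\big[C\phi(2\delta\kappa)+2C\delta\kappa+\delta\kappa\big]\,2\delta t.
\end{aligned}$$

The last bracket is independent of $k$ and $t$, and it tends to zero with $\kappa$. Fix $\kappa$ so that it is at most $\epsilon/(4\delta)$. Then (3.3) gives $\rho_k\ge1/2$, which is impossible at a contracting iteration. $\square$

Note that the statement of the lemma remains true if $\kappa$ is decreased.

### 3.2. Result I: One Limit Point, for Linearly Growing Hessians

The next result is [13, Theorem 3.6].

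**Theorem 3.2.** *Let Assumptions 1, 2, and 3 hold, and let $\|H_k\|\le\sigma_0+\sigma_1k$ for some $\sigma_0,\sigma_1\ge0$. Then Algorithm FP-SQP either stops at a KKT point, or has a limit point that is a KKT point or violates MFCQ.*

*Proof.* If $z^k$ is not a KKT point, a small positive multiple of the vector $u$ in (1.4) is feasible for (1.2) and has negative model value. The algorithm can therefore stop only at a KKT point.

Suppose that it does not stop, and that every limit point satisfies MFCQ without being a KKT point. The iterates are bounded, so their limit points form a compact set. Finitely many balls from Lemma 3.1 cover this set, and their union contains all but finitely many iterates. Let $\kappa$ be the least of the corresponding constants, and put $\tau=\kappa/(1+\sigma_0+\sigma_1)$. Fix $K$ so large that the union contains $z^k$ for all $k\ge K$, and

$$f(z^K)-\lim_{k\to\infty}f(z^k)\le\tfrac14\eta\kappa\tau. \tag{3.4}$$

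Take any integer $N>K$ with $t:=\tau/N\le\Delta_K$. For $k<N$ we have $t\le\kappa/(1+\|H_k\|)$. By induction on $k$, Lemma 3.1 shows that (3.2) holds with this same $t$ for $k=K,\dots,N-1$.

Each successful iteration in this range therefore lowers $f$ by at least $\eta\kappa\tau/N$. By (3.4), the number $j$ of such iterations is at most $N/4$. They at most double the radius, and each of the other $N-K-j$ iterations at least halves it. Hence

$$\tau/N\le\Delta_N\le2^{\,j-(N-K-j)}\Delta_K\le2^{\,K-N/2}\Delta_K,$$

which is false for large $N$. $\square$

### 3.3. Result II: Every Limit Point, for Bounded Hessians

We can now prove the main theorem, [13, Theorem 3.8].

**Theorem 3.3.** *Let Assumptions 1, 2, and 3 hold, and let $\|H_k\|\le\sigma$ for all $k$. Then every limit point of Algorithm FP-SQP is a KKT point or violates MFCQ.*

*Proof.* By Theorem 3.2 we may assume that the algorithm does not stop. Suppose that a limit point $\bar z$ satisfies MFCQ without being a KKT point, and take $U$ and $\kappa$ from Lemma 3.1. Put

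$$\theta=\frac{\kappa}{(1+\sigma)\bar\Delta}\le1,\qquad \gamma=\frac{2\delta}{\eta\kappa\theta}.$$

If $z^k\in U$, then $t=\theta\Delta_k$ satisfies (3.1). A successful iteration then lowers $f$ by at least $\eta\kappa\theta\Delta_k$ and moves the iterate by at most $2\delta\Delta_k$. An unsuccessful one changes neither. In both cases,

$$\|z^{k+1}-z^k\|\le\gamma\,\big(f(z^k)-f(z^{k+1})\big).$$

By the triangle inequality, the quantity

$$\Phi_k=\|z^k-\bar z\|+\gamma\,\big(f(z^k)-f(\bar z)\big)$$

satisfies $\Phi_{k+1}\le\Phi_k$ whenever $z^k\in U$. Moreover $\Phi_k\ge\|z^k-\bar z\|$, because $f(z^k)$ decreases to $f(\bar z)$. So once $\Phi_k$ is less than the radius of $U$, the iterates stay in $U$ and $\Phi_k$ never increases again.

A subsequence of $\{\Phi_k\}$ tends to zero, and therefore the whole sequence does. Thus $\bar z$ is the only limit point, contrary to Theorem 3.2. $\square$

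## 4. Local Convergence

This section is independent of Section 3. Let $z^*$ be a KKT point with multipliers $(\mu^*,\lambda^*)$, and let $\mathcal A^*=\mathcal A(z^*)$. We collect the active constraints and their multipliers, and hold the multipliers fixed in the Lagrangian:

$$h=(c,d_{\mathcal A^*}),\qquad y=(\mu^*,\lambda^*_{\mathcal A^*}),\qquad \ell=f+y^Th,\qquad H_*=\nabla^2\ell(z^*).$$

Thus $h(z^*)=0$ and $\nabla\ell(z^*)=0$.

**Assumption 4.** The matrix $\nabla h(z^*)$ has full column rank, $\lambda_i^*>0$ for all $i\in\mathcal A^*$, and there is $\alpha>0$ such that $v^TH_*v\ge\alpha\|v\|^2$ whenever $\nabla h(z^*)^Tv=0$.

We say that a sequence $\tilde u^k$ is a *correction* of a sequence $u^k$ if, for large $k$,

$$h(z^k+\tilde u^k)=h(z^k)+\nabla h(z^k)^Tu^k, \tag{4.1a}$$

$$\|\tilde u^k-u^k\|=O(\|u^k\|^2). \tag{4.1b}$$

**Assumption 5.** The algorithm generates an infinite sequence with $z^k\to z^*$ and $H_k\to H_*$. The perturbations $\tilde s^k$ that it finds form a correction of the steps $s^k$.

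Because more is now asked of the search, a candidate in (S) must also satisfy (4.1a) with $u^k=s^k$.

Assumption 4 is that of [13], and Assumption 5 follows from the remaining hypotheses of [13, Theorem 4.4]. There $H_k$ is the Hessian of the Lagrangian at $z^k$ with convergent multiplier estimates, and (4.1) is imposed using an active-set estimate that eventually equals $\mathcal A^*$.

We first check that corrections are found and that the model predicts their effect.

**Lemma 4.1.** *Let Assumptions 4 and 5 hold. Along any subsequence on which $s^k\to0$, the step $\tilde s^k$ is found for all large $k$.*

*Proof.* The matrix $\nabla h(z^*)^T\nabla h(z^*)$ is nonsingular. By the implicit function theorem, the equation

$$h(x+\nabla h(z^*)a)=h(x)+b$$

has a continuously differentiable solution $a(x,b)$ near $(z^*,0)$ with $a(x,0)=0$. In particular, $a(x,b)=O(\|b\|)$. Take

$$x=z^k+s^k,\qquad b=h(z^k)+\nabla h(z^k)^Ts^k-h(x)=O(\|s^k\|^2).$$

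Then $\tilde u^k=s^k+\nabla h(z^*)a(x,b)$ is a correction of $s^k$. The point $z^k+\tilde u^k$ satisfies the constraints collected in $h$ because $s^k\in S(z^k)$. It satisfies the others for large $k$ because it tends to $z^*$. So $\tilde u^k$ is a candidate, and (S) applies. $\square$

**Lemma 4.2.** *Let Assumption 5 hold. If, along a subsequence, $u^k\to0$ and $\tilde u^k$ is a correction of $u^k$, then*

$$f(z^k+\tilde u^k)=f(z^k)+m_k(u^k)+o(\|u^k\|^2).$$

*Proof.* By (4.1a) and Taylor's theorem,

$$\begin{aligned}
f(z^k+\tilde u^k)-f(z^k)-\nabla f(z^k)^Tu^k
&=\ell(z^k+\tilde u^k)-\ell(z^k)-\nabla\ell(z^k)^Tu^k\\
&=\nabla\ell(z^k)^T(\tilde u^k-u^k)+\tfrac12(\tilde u^k)^TH_*\tilde u^k+o(\|u^k\|^2).
\end{aligned}$$

Since $\nabla\ell(z^k)\to0$ and $H_k\to H_*$, (4.1b) shows that this equals $\frac12(u^k)^TH_ku^k+o(\|u^k\|^2)$. $\square$

The next lemma proves the classical quadratic growth property. It also supplies a comparison step whose correction leads exactly to $z^*$.

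**Lemma 4.3.** *Let Assumption 4 hold. There is $\beta>0$ such that the following hold for all $z\in\mathcal F$ near $z^*$, where $e=z-z^*$.*

*(a) $f(z)-f(z^*)\ge\beta\|e\|^2$.*

*(b) There is $w\in S(z)$ with $h(z)+\nabla h(z)^Tw=0$, $\ w=-e+O(\|e\|^2)$, and $\nabla f(z)^Tw\le-\beta\|w\|^2$.*

*Proof.* Put $g=-y^Th(z)=\sum_{i\in\mathcal A^*}\lambda_i^*|d_i(z)|\ge0$. These multipliers are positive, so $\|h(z)\|=O(g)$. Let $q$ be the component of $e$ orthogonal to the null space of $\nabla h(z^*)^T$. Since $\nabla h(z^*)^Tq=h(z)+O(\|e\|^2)$, we have $\|q\|=O(g+\|e\|^2)$.

Applying Assumption 4 to $e-q$ gives $e^TH_*e\ge\alpha\|e\|^2-O(\|e\|\,\|q\|)$. Hence, for $z$ near $z^*$,

$$g+e^TH_*e\ge\big(1-O(\|e\|)\big)g+\big(\alpha-O(\|e\|)\big)\|e\|^2\ge\tfrac12\alpha\|e\|^2. \tag{4.2}$$

Part (a) follows with $\beta=\alpha/5$, because $g\ge0$ and

$$f(z)-f(z^*)=g+\ell(z)-\ell(z^*)=g+\tfrac12e^TH_*e+o(\|e\|^2).$$

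For (b), note that $h(z)-\nabla h(z)^Te=O(\|e\|^2)$. By the rank condition, a change of size $O(\|e\|^2)$ in $-e$ produces $w$ with $h(z)+\nabla h(z)^Tw=0$. The linearized constraints with $i\notin\mathcal A^*$ hold by continuity, so $w\in S(z)$. Finally,

$$\nabla f(z)^Tw=\nabla\ell(z)^Tw+y^Th(z)=-e^TH_*e-g+o(\|e\|^2),$$

and (4.2) completes the proof. $\square$

Write $e^k=z^k-z^*$, and for large $k$ let $w^k$ be the vector given by Lemma 4.3(b) at $z^k$. Then $-e^k$ is a correction of $w^k$.

**Lemma 4.4.** *Let Assumptions 1, 4, and 5 hold. Along any subsequence on which $s^k\to0$, we have $\rho_k\to1$. For those indices of the subsequence with $\|D_kw^k\|_p\le\Delta_k$, we also have*

$$\|e^k+\tilde s^k\|=o(\|e^k\|). \tag{4.3}$$

*Proof.* By Lemma 4.1, $\tilde s^k$ is found for large $k$. If $\|D_kw^k\|_p\le\Delta_k$, then $m_k(s^k)\le m_k(w^k)$. Lemma 4.3(a) and two applications of Lemma 4.2 give

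$$\begin{aligned}
\beta\|e^k+\tilde s^k\|^2\le f(z^k+\tilde s^k)-f(z^*)
&=m_k(s^k)-m_k(w^k)+o(\|s^k\|^2+\|w^k\|^2)\\
&\le o(\|e^k\|^2+\|e^k+\tilde s^k\|^2).
\end{aligned}$$

The last step uses $\|s^k\|\le2\|\tilde s^k\|\le2\|e^k\|+2\|e^k+\tilde s^k\|$. This proves (4.3), and it shows that $\|s^k\|=O(\|w^k\|)$ for these indices. For the other indices, $\|s^k\|\le\delta\Delta_k<\delta^2\|w^k\|$. Thus $0<\|s^k\|=O(\|w^k\|)$ along the whole subsequence.

We can therefore fix $\nu\in(0,\delta^{-2}]$ so small that $t_k=\nu\|s^k\|/\|w^k\|$ satisfies $t_k\le1$ and $t_k\|H_k\|\le\beta$ for large $k$. Since $\|D_k\,t_kw^k\|_p\le\delta\nu\|s^k\|\le\Delta_k$, the step $t_kw^k$ is feasible for (1.2). By Lemma 4.3(b),

$$-m_k(s^k)\ge-m_k(t_kw^k)\ge\tfrac12\beta t_k\|w^k\|^2\ge\tfrac12\beta\nu^2\|s^k\|^2.$$

Lemma 4.2 now yields $\rho_k\to1$. $\square$

The final result contains [13, Theorem 4.4], which is stated for $p=2$.

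**Theorem 4.5.** *Let Assumptions 1, 4, and 5 hold, with any $p\in[1,\infty]$. Then $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$; that is, the convergence is Q-superlinear.*

*Proof.* By Lemmas 4.1 and 4.4, the nonzero steps $s^k$ are bounded away from zero over the contracting iterations. These iterations set $\Delta_{k+1}\ge\|s^k\|/(2\delta)$, and no others reduce the radius. Hence $\inf_k\Delta_k>0$.

Since $z^k$ converges, (2.2) shows that the steps at successful iterations tend to zero. Only finitely many of them reach the trust-region boundary, so the radius increases only finitely often. By (2.1) and the positive lower bound on the radii, there are only finitely many contracting iterations.

All sufficiently late iterations are therefore successful, and $s^k\to0$ along the full sequence. Since $w^k\to0$, we have $\|D_kw^k\|_p\le\Delta_k$ for large $k$. The estimate (4.3) is now the assertion. $\square$

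## 5. Conclusions

The global theory of Algorithm FP-SQP follows from the two inequalities (3.2), and the local theory follows from comparing $s^k$ with $w^k$. We close with two remarks on the hypotheses of Theorems 3.2 and 3.3.

First, as observed in [13], Cauchy decrease is enough. Let $s_L$ minimize $\nabla f(z^k)^Ts$ over the feasible set of (1.2). Suppose only that $s^k$ is feasible for (1.2) and that $m_k(s^k)\le m_k(as_L)$ for all $a\in[0,1]$. In Lemma 3.1, comparison with $(\Delta_k/\bar\Delta)v(z^k)$ gives $\nabla f(z^k)^Ts_L\le-2\epsilon\Delta_k/\bar\Delta$. The choice $a=t/\Delta_k$ then gives

$$-m_k(s^k)\ge\big(2\epsilon/\bar\Delta-\tfrac12\delta^2\kappa\big)\,t.$$

For small $\kappa$, this is (3.3) with $\epsilon/\bar\Delta$ in place of $\epsilon$. The algorithm still stops only at KKT points, since $\nabla f(z^k)^Ts_L<0$ elsewhere, and the rest of Section 3 is unchanged.

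Second, Assumption 3 was used only at points satisfying MFCQ. Robinson [12, Corollary 1] proved that the error bound in that assumption holds near every such point. With this result, and under convention (S), Assumption 3 can be omitted from both global theorems.
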